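\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\begin{document}
\title{Directed Simplicial Neural Networks\\ Determine Manifolds up to Common Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simplicial neural networks are meant to learn from the topology of their domain, yet most of what is known about their topological expressiveness is negative. We show that higher-order directionality changes this. For closed connected triangulated manifolds, directed in any way, Directed Simplicial Neural Networks (Dir-SNNs) fail to separate two inputs exactly when the inputs have the same size and isomorphic universal covers. Dir-SNNs are therefore complete on simply connected manifolds, and they determine higher homotopy groups, hyperbolic volume, and the signature up to sign. We characterize all the topological invariants that they compute. In dimensions three to seven, every invariant is a function of the Euler characteristic, or takes $\Theta(N)$ layers on inputs with $N$ simplices, or cannot be computed. In every dimension $n$, any two manifolds with the same Euler characteristic have triangulations of size $O(t^n)$ that $t$ layers cannot separate. Direction is essential: the undirected simplicial test confuses $\CP^2\#\CP^2$ with $\CP^2\#\overline{\CP}{}^2$ at every depth.
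\end{abstract}

\section{Introduction}

Topological Deep Learning (TDL) replaces graphs by simplicial and cell complexes so that a model can use the shape of its domain. It is then natural to ask which topological invariants message passing can recover. Triangulated manifolds are the standard test case \cite{mantra,schmidt}. In this work, we answer the question on manifolds for the Dir-SNNs of Lecha et al. \cite{lecha}, whose messages are labelled by face maps.

\textbf{Related Works.} Message-passing simplicial networks and the Simplicial Weisfeiler-Leman (SWL) test were introduced in \cite{bodnar}. The directed test D-SWL was defined in \cite{lecha} and shown to be stronger than its digraph counterpart. Semi-simplicial networks \cite{ssn} extend Dir-SNNs and recover several counting descriptors, including the Euler characteristic $\chi$. Two connected graphs of equal size are Weisfeiler-Leman equivalent exactly when they have a common cover \cite{angluin,leighton,bamberger}. Eitan et al. \cite{eitan} extended the ``if'' direction to complexes, and deduced that higher-order message passing misses orientability and homology. Stronger tests colour tuples of cells \cite{eitan,akbari}. On oriented surfaces, colouring pairs of directed edges is complete, whereas colouring single ones is not \cite{desantis}. In combinatorial topology, Dress \cite{dress} showed that a labelled chamber system determines an equivariant tiling of a simply connected manifold. Yu \cite{yu} showed that multiples of $\chi$ are the only invariants obtained by summing a function of the face numbers of the vertex links.

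\textbf{Current Gaps.} These results exhibit blind spots of message passing on single simplices, but do not delimit them. To our knowledge, it was not known whether such a model determines any topological invariant of closed $n$-manifolds beyond $\chi$, whether covers are the only obstruction, or whether direction affects the answer.

\textbf{Contribution.} We address these questions in three steps.
\begin{enumerate}[leftmargin=19pt]
\item[\textit{\textbf{C1.}}] We prove that, on manifolds, \textbf{covers are the only blind spot of Dir-SNNs} (Theorem~\ref{thm:rigid}). This gives an exact description of the invariants they compute (Theorem~\ref{thm:inv}).
\item[\textit{\textbf{C2.}}] We prove that \textbf{every invariant beyond $\chi$ needs polynomial depth}, and that linear depth is optimal for smoothable manifolds (Theorem~\ref{thm:depth}). The main construction gives any two manifolds with equal $\chi$ triangulations whose iterated degree statistics coincide.
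\item[\textit{\textbf{C3.}}] We prove that \textbf{the gain comes from direction}. Without it, the signature is lost even on simply connected manifolds (Theorem~\ref{thm:undirected}).
\end{enumerate}

\section{Background}

We work in the piecewise linear (PL) category and use its standard facts from \cite{rs}. Unless stated otherwise, manifolds are closed, connected, and of a fixed dimension $n\ge2$. Cobordism is unoriented.

\textbf{Directed Manifolds.} A directed simplicial complex is a set of non-empty tuples of distinct vertices that is closed under taking non-empty subtuples, called faces. The face map $d_i$ deletes entry $i$, and the simplices $d_i\sigma$ are the \emph{facets} of $\sigma$. The \emph{position} of a face in $\sigma$ is the set of entries that it occupies. The size $|K|$ is the number of simplices of $K$.

A \emph{directed manifold} is a finite directed simplicial complex in which distinct simplices have distinct vertex sets, and whose underlying simplicial complex is a combinatorial $n$-manifold. Its $n$-simplices are called \emph{chambers}. Any ordering of the vertices directs a triangulation. The barycentric subdivision $\sd K$ has a canonical direction, by dimension, and is the directed flag complex of the face poset of $K$. Isomorphisms and covering maps of directed complexes must preserve the order of every simplex.

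\textbf{Dir-SNNs.} A layer updates the feature of a simplex $\sigma$ using messages from its boundary, its coboundary, and its $(k,i,j)$-adjacent simplices \cite{lecha}. A simplex $\tau$ of the same dimension as $\sigma$ is lower $(k,i,j)$-adjacent if some $\kappa$ of dimension $\dim\sigma-k$ lies in both $d_i\sigma$ and $d_j\tau$. It is upper $(k,i,j)$-adjacent if some $\kappa$ of dimension $\dim\sigma+k$ has $\sigma\subseteq d_i\kappa$ and $\tau\subseteq d_j\kappa$. We allow all $k,i,j$, and a message may depend on the features of $\sigma$, of $\tau$, and of all the witnesses $\kappa$. As suggested in \cite{lecha}, boundary and coboundary messages may depend on the face map. The input feature of a simplex is its dimension. The output is any function of the multiset of final features.

\textbf{The D-SWL Test.} Put $c^0(\sigma)=\dim\sigma$ and
\begin{equation}\label{eq:wl}
c^{t+1}(\sigma)=\Big(c^t(\sigma),\big(c^t(d_i\sigma)\big)_i,\big(\ms{c^t(\tau):d_i\tau=\sigma}\big)_i\Big).
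\end{equation}
The rule in \cite{lecha} also lists the adjacencies with $k=1$, which two rounds of \eqref{eq:wl} recover. We write $K\equiv_tL$ if the histograms of $c^t$ agree, and $K\equiv L$ if they agree for all $t$.

\textbf{Computing an Invariant.} An \emph{invariant} is a function $I$ of the PL homeomorphism type of an $n$-manifold. It is \emph{computable at depth $d(N)$} if, for every $N$, some Dir-SNN with at most $d(N)$ layers outputs $I$ on all directed manifolds of size at most $N$. It is \emph{computable} if this holds for some $d$. As usual in expressivity results \cite{xu}, the weights may depend on $N$, and no claim is made about finding them.

\section{Topological Expressiveness of Dir-SNNs}

In this section, we determine which directed manifolds Dir-SNNs separate, which invariants they compute, and how many layers this takes.

\textbf{Motivation.} Message passing does not in general detect when a walk closes up. On a directed manifold, two facts compensate for this. Face maps record how each chamber is glued to its neighbours. In addition, the chambers around an $(n-2)$-simplex form a single cycle, whose length is found by counting. These cycles generate all contractible loops of chambers.

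\begin{theorem}\label{thm:rigid}
For directed $n$-manifolds $K$ and $L$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item No Dir-SNN separates $K$ and $L$.
\item $K\equiv_{|K|}L$.
\item $|K|=|L|$, and the universal covers of $K$ and $L$ are isomorphic directed complexes.
\item Some directed manifold is a finite cover of both $K$ and $L$, with the same degree.
\end{enumerate}
If $K$ is simply connected, these conditions hold only when $L\cong K$.
\end{theorem}

\textbf{\textit{Proof.}} See Appendix.

\textbf{\textit{Remark.}} The theorem and its proof also apply to input signals, with maps required to preserve the signals. Both inputs must be manifolds. Indeed, the suspension of a directed $8$-cycle and the suspension of two disjoint directed $4$-cycles, with the poles listed first, have the same colours at every round. Only the first is a sphere.

\textbf{Computable Invariants.} Call manifolds $M$ and $M'$ \emph{siblings} if there are a manifold $W$, a finite group $G$ acting on $W$ by PL homeomorphisms, and freely acting subgroups $H,H'\le G$ of equal order such that $W/H\cong M$ and $W/H'\cong M'$. Siblings thus cover the orbifold $W/G$ with the same degree.

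\begin{theorem}\label{thm:inv}
Two manifolds have directed triangulations $K\equiv L$ if and only if they are siblings. An invariant is computable if and only if it agrees on siblings, and it is then computable at depth $N$.
\end{theorem}

\textbf{\textit{Proof.}} See Appendix.

\begin{corollary}\label{cor:list}
The following are computable at depth $N$:
\begin{enumerate}[label=(\roman*)]
\item the PL type of the universal cover, the groups $\pi_k$ for $k\ge2$, and the order of $\pi_1$;
\item whether the input is a prescribed simply connected PL manifold, such as the sphere;
\item simplicial volume, and hence hyperbolic volume, the $L^2$-Betti numbers, and the absolute values of the signature and of each Pontryagin number.
\end{enumerate}
\end{corollary}

\textbf{\textit{Proof.}} Siblings share a cover of equal degree, which gives (i) and (ii). The invariants in (iii) are multiplicative under finite covers \cite{gromov,lueck}. On a non-orientable manifold, we take half their value on the orientation cover. \hfill$\blacksquare$

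In contrast, the $n$-torus is a sibling of the product of the Klein bottle with the $(n-2)$-torus. Orientability and Betti numbers therefore remain out of reach, as in \cite{eitan}.

\textbf{Depth.} The Euler characteristic needs no layers at all. The next theorem shows that everything else needs many. Its lower bounds hold already for directed flag complexes.

\begin{theorem}\label{thm:depth}
Let $M$ and $M'$ be $n$-manifolds with $\chi(M)=\chi(M')$, and let $I$ be an invariant with $I(M)\ne I(M')$.
\begin{enumerate}[label=(\alph*)]
\item For every $t\ge1$, the manifolds $M$ and $M'$ have directed triangulations $K\equiv_tL$ of size $O(t^n)$. Hence $I$ needs depth $\Omega(N^{1/n})$, even if every input triangulates $M$ or $M'$.
\item If $n\ge3$, and $M$ and $M'$ are both smoothable or are PL cobordant, then $I$ needs depth $\Omega(N)$.
\end{enumerate}
The implied constants depend on $M$ and $M'$.
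\end{theorem}

\textbf{\textit{Proof.}} See Appendix.

For (a), we build $M$ and $M'$ by the same handle attachments, interleaved with different local retriangulations. We then replay the retriangulations of each manifold inside a sphere, and add that sphere to the other manifold by a connected sum. Both sides now contain the same moves, and neither has changed its topology.

PL manifolds of dimension at most seven are smoothable \cite{hm}, so Theorems~\ref{thm:inv} and~\ref{thm:depth} give a complete classification in that range.

\begin{corollary}
For $3\le n\le7$, every invariant falls in exactly one of three cases.
\begin{enumerate}[label=(\roman*)]
\item It is a function of $\chi$, and depth $0$ suffices.
\item It agrees on siblings but is not a function of $\chi$, and its optimal depth is $\Theta(N)$.
\item It separates two siblings, and no depth suffices.
\end{enumerate}
\end{corollary}

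\section{The Role of Direction}

The results above hold for every way of directing the input. We now consider having no direction, and being allowed to choose it.

\subsection{Without Direction}

The SWL test \cite{bodnar} refines the colour of an undirected simplex by the multisets of colours of its boundary, its coboundary, and its lower and upper neighbours, each neighbour paired with the shared simplex. It bounds the networks that use these unsigned relations.

\begin{theorem}\label{thm:undirected}
There are triangulations of $\CP^2\#\CP^2$ and $\CP^2\#\overline{\CP}{}^2$ that SWL does not separate at any round.
\end{theorem}

\textbf{\textit{Proof.}} See Appendix.

\textbf{Discussion.} These manifolds are simply connected and have signatures $2$ and $0$. Theorem~\ref{thm:rigid} and Corollary~\ref{cor:list} therefore fail without direction. Once the two triangulations are directed, in any way, a Dir-SNN separates them. For undirected data, running a Dir-SNN on $\sd K$ gives an isomorphism-invariant model that computes all of Corollary~\ref{cor:list}. The input grows by a factor depending only on $n$.

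\subsection{With a Chosen Direction}

\begin{proposition}\label{prop:bfs}
Every triangulated manifold has a vertex order, found by one breadth-first search, for which D-SWL separates the resulting directed manifold from every non-isomorphic directed simplicial complex.
\end{proposition}

\textbf{\textit{Proof.}} See Appendix.

\textbf{Discussion.} After this preprocessing, Dir-SNNs determine every invariant, including orientability and homology. The order depends on the choice of a starting chamber, but the value of an invariant does not.

\section{Conclusions}

On manifolds, a deep Dir-SNN sees exactly the size and the directed universal cover, and a shallow one sees no topological invariant beyond $\chi$. Undirected message passing misses part of this information at every depth. Two questions remain open. We have not characterized the invariants that SWL computes on triangulated manifolds. For non-smoothable manifolds that are not cobordant, our bounds leave a gap between $N^{1/n}$ and $N$ layers.

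\appendix

We first reduce Dir-SNNs to the test \eqref{eq:wl}, and then prove the results in order. Two standard constructions are used several times.

\textbf{Collars.} For a complex $Z$, let $C(Z)$ be the triangulation of $Z\times[0,1]$ that keeps both ends and cones the boundary of each prism $\sigma\times[0,1]$ from a new vertex $b_\sigma$, in order of increasing dimension. The construction also works if one end is replaced by a subdivision of $Z$, and it respects symmetries. Every simplex outside the ends contains some $b_\sigma$, so gluing collars along their ends gives simplicial complexes.

\textbf{Invariant Triangulations.} A PL action of a finite group $G$ on a compact polyhedron $W\subset\mathbb R^q$ is simplicial for some triangulation. To see this, embed $W$ in $(\mathbb R^q)^G$ by $x\mapsto(g^{-1}x)_g$, which makes the action linear. Write the image as a union of cells of an invariant hyperplane arrangement, and subdivide barycentrically.

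\subsection{Networks and Colours}

The face in a given position is obtained by a fixed composite of at most $n$ face maps. Hence $c^{s+n}(\alpha)$ determines the $c^s$-colours of all faces of $\alpha$, by position, and also
\begin{equation}\label{eq:up}
\ms{(c^s(\rho),\text{ position of }\alpha\text{ in }\rho):\rho\supseteq\alpha}.
\end{equation}

\begin{lemma}\label{lem:sim}
On directed $n$-manifolds, the features of a Dir-SNN after $\ell$ layers are a function of $c^{3n\ell}$. Conversely, on any finite family of complexes, some $t$-layer Dir-SNN has features that determine $c^t$.
\end{lemma}

\begin{proof}
Suppose that the features are a function of $c^s$. We show that $c^{s+3n}(\sigma)$ determines the messages sent to $\sigma$. This is clear for the boundary and the coboundary.

A lower adjacent $\tau$ meets $\sigma$ in a common face $\alpha=\sigma\cap\tau$. The adjacency and the message depend only on $c^{s+n}(\sigma)$, $c^{s+n}(\tau)$ and the positions of $\alpha$ in both. By \eqref{eq:up}, $c^{s+3n}(\sigma)$ determines, for each face $\alpha$ of $\sigma$, how many $\tau\supseteq\alpha$ have a given colour $c^{s+n}(\tau)$ and a given position of $\alpha$. By downward induction on $\alpha$, we subtract those that meet $\sigma$ in a larger face. This leaves the counts with $\sigma\cap\tau=\alpha$.

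An upper adjacent $\tau$ is specified by the simplex $\rho=\sigma\cup\tau$ and the position of $\tau$ in $\rho$. The adjacency, the feature of $\tau$, and the features of the witnesses $\kappa\supseteq\rho$ are determined by $c^{s+n}(\rho)$ and the positions of $\sigma$ and $\tau$. So \eqref{eq:up} applies again.

For the converse we follow \cite{xu,lecha}. Encode the finitely many colours by one-hot vectors, sum separately over each face map and each preimage, and use an update that is injective on the values that occur.
\end{proof}

\begin{lemma}\label{lem:stable}
If $K\equiv_{|K|}L$, then $K\equiv L$.
\end{lemma}

\begin{proof}
For some $t<|K|$, the complex $K$ has equally many colours at rounds $t$ and $t+1$. The complex $L$ has the same colours as $K$ at both rounds. Thus the partition of $K\sqcup L$ is stable from round $t$ on, and all later colours are functions of $c^t$.
\end{proof}

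\subsection{Covers Are the Only Blind Spot}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Lemma~\ref{lem:sim} gives (a)$\Rightarrow$(b).

\emph{(b)$\Rightarrow$(c).} Equal histograms give $|K|=|L|$. Pull the stable colouring $c$ of $K\sqcup L$ back to the universal covers $U$ and $V$. We transport chambers along paths, as in the theory of Delaney symbols \cite{dress}. In that theory the gluing data are given. Here we recover them from the colours.

\emph{1) One step.} For a chamber $\sigma$, let $s_i\sigma$ be the other chamber containing $d_i\sigma$. Define the entry index $j$ by $d_j(s_i\sigma)=d_i\sigma$. The colour of $d_i\sigma$ records the two-element multiset
\[
\ms{(c(\sigma),i),\ (c(s_i\sigma),j)}.
\]
Thus $c(\sigma)$ and $i$ determine $c(s_i\sigma)$ and $j$. If $c(\sigma)=c(\tau)$, it follows that $c(s_i\sigma)=c(s_i\tau)$, with the same entry index. The order-preserving bijections $\sigma\to\tau$ and $s_i\sigma\to s_i\tau$ therefore agree on $d_i\sigma$.

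By Lemma~\ref{lem:stable}, there are chambers $\sigma_0\in U$ and $\tau_0\in V$ of equal colour. A \emph{gallery} is a sequence of steps $s_i$. Transport a gallery starting at $\sigma_0$ by taking the same steps from $\tau_0$. Corresponding chambers have equal colours, and a backtrack is transported to a backtrack.

\emph{2) Loops.} Suppose that part of a gallery goes once around an $(n-2)$-simplex $\rho$, in $m$ steps. All the bijections along this part send $\rho$ to the same simplex $\rho'$, and $c(\rho')=c(\rho)$. By \eqref{eq:up}, exactly $m$ chambers contain $\rho'$. They form a single cycle, because $V$ is a manifold. The transported gallery crosses only facets containing $\rho'$, and it never backtracks. Hence it also closes up after $m$ steps.

\emph{3) The isomorphism.} Galleries are the edge paths in the dual cell decomposition of $U$, and the loops in 2) bound its $2$-cells. Since $U$ is simply connected, two galleries with the same ends differ by inserting and deleting backtracks and such loops. The end $f(\sigma)$ of a transported gallery thus depends only on the end $\sigma$ of the original one.

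The link of a vertex $v$ is a connected manifold. Any two chambers containing $v$ are therefore joined by a gallery that crosses only facets containing $v$. By 1), the bijections $\sigma\to f(\sigma)$ all agree on $v$. They define an order-preserving simplicial map $U\to V$. Transport in the opposite direction gives its inverse.

\emph{(c)$\Rightarrow$(d).} Identify $V$ with $U$, and let $\Gamma=\operatorname{Aut}(U)$. An automorphism that fixes a chamber fixes all chambers, since it commutes with every $s_i$. It then fixes all vertices, since it preserves order. So $\Gamma$ acts freely on chambers. The deck groups $\Gamma_K$ and $\Gamma_L$ have finitely many orbits of chambers, and hence have finite index in $\Gamma$. Their intersection contains a normal subgroup $\Lambda$ of finite index in $\Gamma$. Then $W=U/\Lambda$ covers $K$ and $L$ with degree $|W|/|K|=|W|/|L|$.

\emph{(d)$\Rightarrow$(a).} A covering map is bijective on the faces and on the cofaces of each simplex, and preserves positions. It therefore preserves every $c^t$. Dividing the histogram of the cover by the degree gives $K\equiv L$, and Lemma~\ref{lem:sim} applies.

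Finally, if $K$ is simply connected, (c) says that $K$ covers $L$ with degree one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
If $K\equiv L$, take $W$ as above, with $G=\Gamma/\Lambda$, $H=\Gamma_K/\Lambda$ and $H'=\Gamma_L/\Lambda$. Conversely, given siblings, choose a $G$-invariant triangulation of $W$. After two barycentric subdivisions, the quotient maps by $H$ and $H'$ are coverings of simplicial complexes. After a third, they are coverings of directed manifolds of equal degree, so the quotients are equivalent.

A computable invariant must therefore agree on siblings. If $I$ agrees on siblings, Lemma~\ref{lem:stable} shows that, on inputs of size at most $N$, it is a function of the histogram of $c^N$. Lemma~\ref{lem:sim} provides the network.
\end{proof}

\subsection{Shallow Networks See Only the Euler Characteristic}

For a simplex $\sigma$ of an undirected complex $K$, including $\sigma=\emptyset$, define its \emph{type} recursively by
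\[
h(\sigma)=\ms{h(\tau):\tau\supset\sigma,\ \dim\tau=\dim\sigma+1}.
\]
The type depends only on the link of $\sigma$. Put $h(K)=h(\emptyset)$. This multiset of vertex types is regarded as an integer vector, and it is additive under disjoint unions. For a surface, it is the degree sequence. We use the following fact.

\begin{itemize}[leftmargin=19pt]
\item[$(\ast)$] For prescribed dimensions, $h(\sigma)$ determines the multiset of tuples $(h(\sigma_1),\dots,h(\sigma_k))$ over all chains $\sigma\subset\sigma_1\subset\dots\subset\sigma_k$.
\end{itemize}
For chains that skip no dimension, this follows from the definition. In general, all chains with the prescribed dimensions can be filled in the same number of ways.

\begin{lemma}\label{lem:stretch}
If triangulated $n$-manifolds $K$ and $L$ have $h(K)=h(L)$, then for every $t\ge1$ they are PL homeomorphic to directed flag complexes $K_t\equiv_tL_t$ of size $O(t^n)$.
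\end{lemma}

\begin{proof}
\emph{1) A stretched simplex.} Let $m$ be the least even integer above $t$. Partially order $\{0,\dots,m\}$ by putting each even number below its odd neighbours. Let $P$ be the set of words $w=(w_0,\dots,w_k)$ with $0\le k\le n$, $w_k=0$, and $1\le w_i\le m$ for $i<k$. Put
\[
\tp(w)=k,\qquad I(w)=\{i\le k:w_i\ne m\}.
\]
Declare $w\preceq w'$ if $\tp(w)\le\tp(w')$ and $w_i\preceq w'_i$ for all $i\le\tp(w)$. This implies $I(w)\subseteq I(w')$, since $m$ is minimal.

The complex $T$ of chains in $P$ triangulates the simplex with vertices $0,\dots,n$, and the words with $I(w)\subseteq I$ triangulate the face spanned by $I$. This follows by induction on $n$. Indeed, $P=\{(0)\}\cup(\{1,\dots,m\}\times P')$, where $P'$ is the poset for the face $\Delta'$ opposite to vertex $0$. The product triangulates $[1,m]\times\Delta'$, and the word $(0)$ cones off $\{1\}\times\Delta'$. There are $O(m^n)$ words, and each lies above at most $(n+1)3^n$ others. So $|T|=O(m^n)$.

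\emph{2) The triangulation.} Label the vertices of $\sd K$ by dimension, and replace every chamber of $\sd K$ by $T$. The result $K_t$ is the directed flag complex of the following poset. Its elements are the pairs $(w,F)$, where $F=(F_i)_{i\in I(w)}$ is a chain in $K$ with $\dim F_i=i$. Its order is given by $w\preceq w'$ and $F\subseteq F'$.

For a chain $x$ in $P$ with largest word $w$, write $I(x)=I(w)$ and $\tp(x)=\tp(w)$. The simplices of $K_t$ are then the pairs $(x,F)$ with $F$ indexed by $I(x)$. Put
\[
J_s(x)=\{i\le\tp(x):w_i\le s\}.
\]
For $s<m$, we have $\tp(x)\in J_s(x)\subseteq I(x)$.

\emph{3) The colours.} We claim that, for $s\le t$, the colour $c^s(x,F)$ is a function of $x$ and $(h(F_i))_{i\in J_s(x)}$ that does not depend on $K$. This is clear for $s=0$. Assume it for some $s<t$. If $y$ is a facet of $x$, or $x$ is a facet of $y$, their largest words are comparable. These words differ by at most one in each common coordinate, so
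\begin{equation}\label{eq:J}
J_s(y)\cap\{0,\dots,\tp(x)\}\subseteq J_{s+1}(x).
\end{equation}
This determines the colours of the facets of $(x,F)$.

The simplices with $i$-th facet $(x,F)$ are the pairs $(y,F')$ such that $d_iy=x$ and $F'$ extends $F$ to $I(y)$. The new members of $F'$ below $F_{\tp(x)}$ can be chosen in a number of ways that depends only on $x$ and $y$. By \eqref{eq:J}, their indices are not in $J_s(y)$, so they do not affect the colour. The members above $F_{\tp(x)}$ form a chain, and by $(\ast)$ the multiset of types of these chains is determined by $h(F_{\tp(x)})$. This proves the claim for $s+1$.

Applying $(\ast)$ with $\sigma=\emptyset$ now shows that $h(K)$ determines the histogram of $c^t$ on $K_t$.
\end{proof}

The next lemma is the main construction. It shows that any invariant determined by the vertex types is a function of $\chi$. Yu \cite{yu} treated sums over vertices of a function of the face numbers of the link.

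\begin{lemma}\label{lem:movie}
If $\chi(M)=\chi(M')$, then $M$ and $M'$ have triangulations with the same $h$.
\end{lemma}

\begin{proof}
\emph{1) Moves and traces.} A \emph{slice} is a closed combinatorial $(n-1)$-manifold, possibly empty or disconnected. A \emph{move} is a simplicial complex $D\cup H$ with the following properties:
\begin{itemize}
\item $H$ is an $n$-ball, and $\partial H$ is the union of two $(n-1)$-manifolds $B^-$ and $B^+$, possibly empty, that meet in their common boundary;
\item $D$ is a compact $(n-1)$-manifold with $D\cap H=B^-$, and $B^-$ is disjoint from $\partial D$.
\end{itemize}
To apply the move to a slice $Z$ that contains a copy of $D$, attach $H$ and replace $B^-$ by $B^+$. The stars in $Z$ of the vertices of $B^-$ lie in $D$. Hence $Z\cup H$ is a simplicial complex, and \emph{the change in $h(Z)$ depends only on the move}. A move is \emph{local} if $D$, $B^-$ and $B^+$ are balls.

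A \emph{movie} is a sequence of slices $Z_0,\dots,Z_r$, in which each step applies a move or is idle. Its \emph{trace} is
\[
C(Z_0)\cup H_1\cup C(Z_1)\cup\dots\cup H_r\cup C(Z_r),
\]
where consecutive collars are glued to $Z_{j-1}\cup H_j$, and $H_j$ is empty at an idle step. A local move attaches a ball along a boundary ball. By the Alexander trick, the trace of local moves that retriangulate a manifold $Y$ is $Y\times[0,1]$, compatibly with the given triangulations of its ends.

\emph{2) Retriangulating by local moves.} Call a slice \emph{fine} if, for each vertex $v$, some ball subcomplex contains all simplices that meet the closed star of $v$. Every slice becomes fine after enough barycentric subdivisions, because its original open vertex stars cover it and its closed stars are balls.

We claim that any two fine triangulations of a PL manifold are joined by local moves. They have a common subdivision, so it suffices to join a fine $Z$ to an arbitrary subdivision $Z^*$. For a subcomplex $J\subseteq Z$, let $Z_J$ agree with $Z^*$ on $J$, and cone every other simplex of $Z$ from its barycentre, in order of increasing dimension. Then $Z_\emptyset=\sd Z$ and $Z_Z=Z^*$.

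Adding one simplex $\sigma$ to $J$ replaces a triangulation $B$ of the closed star of $\sigma$ in $Z$ by another triangulation $\tilde B$ with the same boundary. Since $Z$ is fine, this star lies in the interior of a ball subcomplex $D$. For a new vertex $p$, the passage $B\to p*\partial B\to\tilde B$ consists of two local moves, with $H=p*B$ and $H=p*\tilde B$. This joins $\sd Z$ to $Z^*$. The case $Z^*=Z$ joins $\sd Z$ to $Z$. Local moves are reversible, so the claim follows.

\emph{3) Synchronized movies.} Take PL handle decompositions of $M$ and $M'$. By adding cancelling pairs, equalize the numbers of handles of index $0,1,\dots,n-1$ in turn. The numbers of $n$-handles then agree too, since $\chi(M)=\chi(M')$. Attach the handles in order of increasing index.

Consider the $q$-th handles, attached to levels $Y\subset M$ and $Y'\subset M'$. They have the same index, so we may identify both with one handle $H$. Let $D$ be its attaching region, enlarged by an exterior collar in the level. Glue the polyhedra $Y\cup H$ and $Y'\cup H$ along $D\cup H$. Triangulate the result with all these pieces, and the two outgoing levels, as subcomplexes, and subdivide barycentrically many times. The two $q$-th handles are now realized by \emph{the same move}, and their incoming and outgoing slices are fine. We may also assume that $H$ has a chamber disjoint from $\partial H$.

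Do this separately for each $q$. Each intermediate level receives two fine triangulations, which we join by local moves using 2). Insert idle steps so that corresponding handles are attached at the same time. We obtain movies $(Z_j)_{j=0}^r$ and $(Z'_j)_{j=0}^r$ from $\emptyset$ to $\emptyset$. Their traces $K$ and $L$ triangulate $M$ and $M'$.

\emph{4) Replaying the local moves.} Choose an $(n-1)$-sphere $S$ that contains a separate copy of the ball $D$ for each local move of either movie, with all copies disjoint. To build it, cap each $D$ by a cone, subdivide the interior of one simplex of the cone, and take connected sums away from the balls $D$.

Starting from $S$, apply the local moves of the first movie to their copies at their original times, and stay idle otherwise. This gives spheres $S_0=S,S_1,\dots,S_r$. The second movie likewise gives $S'_0=S,S'_1,\dots,S'_r$. Capping both ends of these two traces by cones gives $n$-spheres $X$ and $X'$. For every $j$,
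\begin{equation}\label{eq:balance}
h(Z_j\sqcup S'_j)=h(Z'_j\sqcup S_j).
\end{equation}
Indeed, each side equals $h(S)$ plus the changes due to the handle moves and to the local moves of both movies, up to time $j$. Taking $j=r$ gives $h(S'_r)=h(S_r)$.

\emph{5) Comparing types.} We show that $h(K\sqcup X')=h(L\sqcup X)$. First consider collars $C(Z)$ stacked on each other or capped by a cone. A simplex of a collar is the join of a simplex $\tau$ at one end with $b_{\sigma_1},\dots,b_{\sigma_k}$, where $\tau\subseteq\sigma_1\subset\dots\subset\sigma_k$ and either part may be empty. A simplex containing the cone point is its join with some $\tau$, possibly empty. Call the largest simplex of $Z$ involved the \emph{carrier}. The \emph{shape} records the dimensions involved and the place in the stack.

The number of cofaces with a given shape and a given carrier, containing the original carrier, depends only on the two shapes. By $(\ast)$ and downward induction on dimension, the type of a simplex depends only on its shape and on the type in $Z$ of its carrier. Thus each of the following contributions to $h$ is a function of $h(Z)$:
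\begin{itemize}
\item that of the vertices $b_\sigma$ of a collar;
\item that of the vertices of $Z$ between two collars;
\item that of the vertices of a cap, including its base.
\end{itemize}
Inserting a move between two collars affects only the links of the vertices of $H$. These links are determined by $D\cup H$, so the correction depends only on the move.

The complexes $K\sqcup X'$ and $L\sqcup X$ contain the same moves. Their slices have equal $h$ by \eqref{eq:balance}. Their caps lie over $S,S'_r$ and over $S,S_r$, and $h(S'_r)=h(S_r)$. All contributions therefore agree.

\emph{6) Connecting.} In $K$ and $L$, choose the same chamber of the first handle, disjoint from its boundary. In $X'$ and $X$, choose the same chamber of the initial cap. Form $K\#X'$ and $L\#X$ along these chambers, using the same bijection. Only the links of their vertices change, and they change identically on both sides. So $h(K\#X')=h(L\#X)$. These complexes triangulate $M$ and $M'$, because $X$ and $X'$ are spheres.
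\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(a)]
Lemmas~\ref{lem:movie} and~\ref{lem:stretch} give the triangulations. By Lemma~\ref{lem:sim}, separating them takes more than $t/(3n)$ layers.
\end{proof}

\subsection{Linear Depth Is Necessary}

A \emph{regluing} cuts a manifold along a closed two-sided hypersurface $Y$, possibly disconnected, and glues it back by a PL homeomorphism $\varphi$ of $Y$ of finite order. We require the result to be connected.

\begin{lemma}\label{lem:neck}
Two manifolds related by a regluing have, for every $t\ge1$, directed flag triangulations $K\equiv_tL$ of size $O(t)$.
\end{lemma}

\begin{proof}
Triangulate $Y$ so that $\varphi$ is simplicial. Using collars, extend this triangulation from both copies of $Y$ to the cut manifold. Attach to each copy a cylinder $Y\times[0,2t+2]$ divided into prisms of unit length. Join the free ends by the identity or by $\varphi$, and subdivide barycentrically.

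The two complexes are identical away from the seam. Their necks, each the union of the two cylinders, are isomorphic by a map that preserves the seam. The colour $c^t(\sigma)$ depends only on simplices within $t$ boundary or coboundary steps of $\sigma$. If $\sigma$ is within $t$ steps of the seam, these simplices lie inside the neck. Otherwise they avoid the seam. The histograms agree on both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
It suffices to join $M$ to $M'$ by regluings. The invariant then changes at one of them, and Lemmas~\ref{lem:neck} and~\ref{lem:sim} give the bound. We adapt the cut-and-paste calculus of \cite{kkno} to connected manifolds.

Write $[M]$ for the class of $M$ under sequences of regluings. The two ways of forming a connected sum differ by a reflection of a sphere, and sums can be formed away from a given hypersurface. The classes thus form a commutative monoid under $\#$, with zero $[S^n]$.

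\emph{1) Surgery.} Let $P_k=S^k\times S^{n-k}$, with $1\le k\le n-1$. Suppose that $M_1$ arises from $M_0$ by a surgery of index $k$, which replaces $S^{k-1}\times D^{n-k+1}$ by $D^k\times S^{n-k}$. The manifold $P_k$ consists of two copies of $D^k\times S^{n-k}$. Form $M_0\#P_k$ in the first copy and outside the surgery region. Exchanging the surgery region with the second copy is a regluing by an involution of two copies of $S^{k-1}\times S^{n-k}$. It produces $M_1\#S^n$. Hence $[M_1]=[M_0]+[P_k]$.

A surgery of index $k+1$ turns $P_k$ into $S^n$, so $[P_k]+[P_{k+1}]=0$ for $1\le k\le n-2$. Since $n\ge3$, the class $u=[P_1]$ is invertible, and $[P_k]=(-1)^{k-1}u$. For odd $n$, the homeomorphism $P_1\cong P_{n-1}$ gives $2u=0$. A surgery of index $n$ between connected manifolds reverses one of index $1$, and adds $-u$. So for all $1\le k\le n$, a surgery of index $k$ adds $(-1)^{k-1}u$.

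\emph{2) Cobordant manifolds.} Cobordant connected manifolds $M_0$ and $M_1$ are joined by a connected cobordism with handles of indices $1,\dots,n$ in increasing order. All its levels are connected. Hence $[M_1]=[M_0]+au$, where $a$ is the sum of $(-1)^{k-1}$ over the handles.

For even $n$, we have $\chi(M_1)=\chi(M_0)-2a$. For odd $n$, the manifold $\RP^{n+1}$ with two balls removed is a cobordism from $S^n$ to $S^n$ with $a$ odd, so $u=0$. In both cases, cobordant manifolds with equal $\chi$ have the same class. Moreover, the class of a null-cobordant manifold is invertible.

\emph{3) Smoothable manifolds.} Every smooth cobordism class with even $\chi$ is a sum of mapping tori of smooth involutions of connected manifolds. This goes back to Conner and Floyd \cite{cf}, and we recall a derivation.

The smooth cobordism ring is polynomial over $\mathbb F_2$, on any choice of one indecomposable class in each dimension $d\ne2^s-1$ \cite{thom}. Consider the projectivization of the sum of the tautological line bundles over $\RP^{n_1}\times\dots\times\RP^{n_k}$, with $k\ge2$. It has dimension $d=\sum_in_i+k-1$, and it is indecomposable exactly when $\sum_i\binom{d-1}{n_i}$ is odd \cite{stong}. If $n_1=1$, it is the mapping torus of an involution. For even $d\ge4$, take $(1,1,0,\dots,0)$. For odd $d\ne2^s-1$, take $(1,b,0,\dots,0)$, where $0<b<d-1$ and both $b$ and $\binom{d-1}{b}$ are even. Such a $b$ exists by Lucas' theorem. Every monomial in these generators and $\RP^2$ is now a mapping torus of an involution, except for the powers of $\RP^2$, which have odd $\chi$. This proves the assertion.

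Thus $M\sqcup M'$ is cobordant to a union of mapping tori $T_i$ of involutions of connected manifolds $Y_i$. The involutions are simplicial for suitable smooth triangulations \cite{illman}, so $[T_i]=[Y_i\times S^1]$. This class is invertible, since $Y_i\times S^1$ bounds. The connected sum of $M'$ with all the $T_i$ is cobordant to the connected sum of $M$ with all the $Y_i\times S^1$, and the two sums have equal $\chi$. By 2) they have the same class. Cancelling gives $[M]=[M']$.
\end{proof}

\subsection{Removing and Choosing the Direction}

\begin{proof}[Proof of Theorem~\ref{thm:undirected}]
Let $G=\mathbb Z/3$ act on $\CP^2$ by multiplying the first coordinate by cube roots of unity. Take an invariant smooth triangulation \cite{illman}, and subdivide it so that the fixed projective line is a subcomplex. Let $\theta$ be a triangle of this line. Its link is a cycle, which $G$ rotates non-trivially. The boundary of the star of $\theta$ is therefore an invariant subdivision of the $3$-sphere $\Sigma=\partial\theta*C_3$, where $G$ fixes $\partial\theta$ and rotates the $3$-cycle $C_3$.

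Remove the open star, and attach a collar from this subdivision to $\Sigma$. We obtain a triangulation $A$ of $\CP^2$ minus a ball, with a simplicial $G$-action and with $\partial A=\Sigma$.

Let $g$ be the automorphism of $\Sigma$ that exchanges two vertices of $C_3$. It reverses orientation. It also preserves every $G$-orbit of simplices of $\Sigma$, since $G$ is transitive on the vertices and on the edges of $C_3$. Gluing two copies of $A$ by the identity gives $\CP^2\#\overline{\CP}{}^2$, and gluing them by $g$ gives $\CP^2\#\CP^2$.

In both complexes, label a simplex of $\Sigma$ by its $G$-orbit, and any other simplex by its copy of $A$ and its $G$-orbit. The labels are well defined because $g$ preserves orbits. The multisets of labels in the boundary and in the coboundary of a simplex depend only on its label, and are the same for the two gluings. These multisets also determine the labelled lower and upper neighbours. By induction, every SWL colour is the same function of the label in both complexes. Each label occurs equally often in the two, so the histograms agree.
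\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bfs}]
Start the order with the vertices $v_0,\dots,v_n$ of a chamber. The complement of the closed facet $\{v_0,\dots,v_{n-1}\}$ is connected, and it deformation retracts onto the subcomplex spanned by the other vertices. Order these vertices by a breadth-first search from $v_n$ in that subcomplex.

Every vertex after $v_n$ has an in-neighbour outside $\{v_0,\dots,v_{n-1}\}$. So for $i\le n$, the vertex $v_i$ is the only one whose set of in-neighbours is $\{v_0,\dots,v_{i-1}\}$. By induction each $v_i$ has a unique stable colour, and hence so does the first chamber.

Suppose that a chamber $\sigma$ has a unique colour and that $c(\tau)=c(s_i\sigma)$. Let $j$ be the entry index of $s_i\sigma$. By step 1) in the proof of Theorem~\ref{thm:rigid}, $s_j\tau$ has the colour of $\sigma$ and entry index $i$. Thus $s_j\tau=\sigma$ and $\tau=s_i\sigma$. By connectedness all chambers have unique colours, and by \eqref{eq:up} so do all simplices. If $L\equiv K$, matching equal colours gives a bijection that commutes with all face maps, which is an isomorphism.
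\end{proof}

\end{document}
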